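# Direct Alignment without Bounded Implicit Rewards: Minimax Rates for General $f$-Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct alignment methods fit a policy to preference data by minimizing one loss, with no separate reward model. For general policy classes, the leading guarantee is that of $\chi$PO, which uses a $\chi^2$ regularizer to compete with every policy covered by the data. This guarantee assumes that the implicit rewards of all candidate policies are bounded by $V_{\max}$, and it grows linearly in $V_{\max}$. We determine whether this assumption and this regularizer are needed. First, every method that sees only implicit reward differences needs the assumption, and in the setting of $\chi$PO its exact price is $\sqrt{V_{\max}}$. Next, we compute the minimax regret under realizability alone for a broad family of $f$-divergences, convex or not. The optimal rate is attainable if and only if $f$ grows quadratically. Lastly, we give a direct loss, MassPO, that attains these rates. It replaces the factor $V_{\max}e^{2R}$ in the guarantee of $\chi$PO, where $R$ is the reward range, by the optimal factor $e^{R/2}$.

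## 1 Introduction

Language models are often aligned using a fixed dataset of human comparisons. Such a dataset says little about responses that it rarely contains, so a learner should aim to compete with the policies that the data covers well. This requirement is known as *single-policy concentrability*. DPO (Rafailov et al., 2023) made alignment simple by reducing it to one supervised loss, but it needs the data to cover every candidate policy (Song et al., 2024).

Huang et al. (2025) obtained simplicity and single-policy concentrability together. Their algorithm, $\chi$PO, adds a $\chi^2$ term to the KL regularizer of DPO. Given $n$ comparisons and a realizable policy class $\Pi$, its regret against any policy with coverage coefficient at most $C$ is

$$
O\Big(V_{\max}\,e^{2R}\sqrt{C\log(|\Pi|/\delta)/n}\Big) \tag{1}
$$

with probability $1-\delta$. Here $V_{\max}$ bounds the implicit reward differences of *every* policy in $\Pi$. A single policy that favors a very rare response can therefore make (1) vacuous. The same kind of assumption appears in other analyses of direct methods (Xie et al., 2025; Zhou et al., 2025). To our knowledge, two questions have remained open. Can a direct loss reach the optimal rate without $V_{\max}$? And which regularizers other than $\chi^2$ allow this rate?

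We begin by showing that $V_{\max}$ is not an artifact of the analysis. DPO, $\chi$PO and their relatives see a policy only through implicit reward differences on the sample. Every learner of this type has constant worst-case regret when $V_{\max}$ is unrestricted. In the setting of $\chi$PO, the best such learner pays a factor of order exactly $\sqrt{V_{\max}}$, and $\chi$PO itself achieves this.

We then answer the second question. For each regularizer in a broad family, a scalar equation gives the minimax regret up to constants. Quadratic growth turns out to be necessary and sufficient for the optimal rate. Both lighter and heavier power penalties give polynomially slower rates.

Our last result answers the first question affirmatively. We add one term to the usual logistic loss, computed from the same two probability ratios. The resulting loss, MassPO, has regret $O(e^{R/2}\sqrt{C\log(|\Pi|/\delta)/n})$ in the setting of (1), with no bound on implicit rewards. A lower bound shows that this is optimal.

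## 2 Preliminaries

Prompts and responses belong to finite sets, whose sizes never enter our bounds. A prompt $x$ is drawn from a distribution $\mathcal P$, and two responses $y,y'$ are drawn independently from a reference policy $\pi_{\rm ref}(\cdot\mid x)>0$. For an unknown reward $r$ with values in $[0,R]$, the response $y$ wins with probability $\sigma(\Delta^\star)$, where

$$
\Delta^\star(x,y,y')=r(x,y)-r(x,y'),\qquad \sigma(u)=1/(1+e^{-u}).
$$

The dataset $\mathcal D$ holds $n$ independent triples $(x,y_+,y_-)$, with the winner listed first. We write $\mathbb E$ for expectation over one sample and $\mathbb E_{\mathcal D}$ for expectation over the dataset and the learner's randomness.

The *weight* of a policy is $w_\pi(x,y)=\pi(y\mid x)/\pi_{\rm ref}(y\mid x)$. Its value, coverage coefficient and $f$-divergence are

$$
J(\pi)=\mathbb E[w_\pi r],\qquad C^\pi=\mathbb E[w_\pi^2],\qquad D_f(\pi)=\mathbb E[f(w_\pi)].
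$$

**Definition 1.** A *generator* is a continuous function $f:[0,\infty)\to[0,\infty)$, continuously differentiable on $(0,\infty)$, such that $f(1)=0$, $\lim_{t\to0^+}f'(t)=-\infty$, and $h(t):=f(t)/t$ is positive and nondecreasing on $[2,\infty)$.

Our main examples are

$$
f_{\rm KL}(t)=t\log t-t+1,\qquad f_\alpha(t)=f_{\rm KL}(t)+\frac{t^\alpha-\alpha t+\alpha-1}{\alpha(\alpha-1)}\quad(\alpha>1).
$$

DPO uses $f_{\rm KL}$, and $\chi$PO uses $f_2(t)=f_{\rm KL}(t)+(t-1)^2/2$. Generators need not be convex: $f_{\rm KL}(t)+(t-1)(t-1+\sin(t-1))$ is an example.

Fix $\beta>0$. Let $\pi_\beta$ denote any policy that maximizes $J(\pi)-\beta D_f(\pi)$, prompt by prompt. The *margin* of $\pi$, or its implicit reward difference, is

$$
\Gamma_\pi(x,y,y')=\beta f'(w_\pi(x,y))-\beta f'(w_\pi(x,y')).
$$

We set $f'(0)=-\infty$, and $\Gamma_\pi=0$ when both weights vanish. Pipano et al. (2026, Corollary 1 and the proof of Lemma 3) show that the smoothness and limit conditions in Definition 1 force every maximizer to have full support and to satisfy

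$$
\Gamma_{\pi_\beta}=\Delta^\star. \tag{2}
$$

The convex case is due to Wang et al. (2024).

An instance is *realizable* if its policy class $\Pi$ contains such a maximizer. $\chi$PO minimizes $-\sum_{\mathcal D}\log\sigma(\mathrm{clip}_{2R}\,\Gamma_\pi(x,y_+,y_-))$ over $\Pi$, where $\mathrm{clip}_B$ projects onto $[-B,B]$. Besides realizability, its guarantee (1) assumes that for some $V_{\max}\ge R$,

$$
|\Gamma_\pi(x,y,y')|\le V_{\max}\qquad\text{for all }\pi\in\Pi\text{ and all }x,y,y'. \tag{3}
$$

In worst-case statements we consider classes with $|\Pi|\le2^d$, for an integer $d\ge1$, and write $\kappa=d/n$. The regret of a learner with output $\hat\pi$ is

$$
\mathrm{Reg}_C=\max_{\pi:\,C^\pi\le C}J(\pi)-\mathbb E_{\mathcal D}J(\hat\pi).
$$

The maximum ranges over all policies, including those outside $\Pi$.

## 3 The Limits of Direct Alignment

Throughout this section, $R=1$.

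### 3.1 What Does $V_{\max}$ Cost?

We first describe the information that the usual direct losses rely on.

**Definition 2.** A learner is *contrastive* if it receives $\mathcal P$, $\pi_{\rm ref}$, $\mathcal D$ and the margins $\Gamma_{\pi_k}(x,y_+,y_-)$ of each $\pi_k\in\Pi$ on each sample, and then outputs an index $k$.

DPO, IPO (Azar et al., 2024), $f$-DPO and $\chi$PO are all contrastive. The definition also allows arbitrary processing of the margins.

**Theorem 1** (Proof in Appendix A.1).

1. *For every generator, every $\beta$ and $n$, and every contrastive learner, some realizable instance with $|\Pi|=2$ has $\mathrm{Reg}_2\ge1/8$.*
2. *Let $f=f_2$, $V_{\max}\ge1$, $C\ge2$ and $C\kappa\le1$. Over realizable instances satisfying (3), the smallest worst-case $\mathrm{Reg}_C$ obtainable by choosing $\beta$ and a contrastive learner is*
$$
\Theta\big(\min\{1,\sqrt{V_{\max}C\kappa}\}\big).
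$$
*$\chi$PO attains this rate.*

The obstruction is that a policy can move half of its mass to an unsampled response without changing any observed margin. Assumption (3) helps by limiting how much mass such a response can receive.

### 3.2 Which Divergences Give the Optimal Rate?

We now drop (3) and allow any *proper* learner. Such a learner knows $\mathcal P$, $\pi_{\rm ref}$ and all of $\Pi$, and outputs a member of $\Pi$. This includes the minimization of any loss over $\Pi$. Define

$$
\mathcal M_f=\inf_{\beta>0}\ \inf_{\text{proper learners}}\ \sup_{\text{realizable instances}}\mathrm{Reg}_C.
$$

Two lemmas constrain the choice of $\beta$. The first says that strong regularization misses good responses.

**Lemma 1** (Proof in Appendix A.2). *Let $t\ge C\ge2$ and $\beta>0$. There is a realizable instance with $|\Pi|=1$ on which every proper learner has $\mathrm{Reg}_C\ge\frac{C}{8t}\min\{1,\beta h(t)\}$.*

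The second says that weak regularization forces the learner to bet on responses that it cannot evaluate. Let

$$
L=\sup_{0\le u<1}\frac{f(u)}{1-u}<\infty,\qquad K=1+\frac{L}{h(2)}.
$$

**Lemma 2** (Proof in Appendix A.3). *Let $t\ge2$ and $2K\beta h(t)\le s\le1/8$. Every proper learner has $\mathrm{Reg}_2\ge\frac3{16}\min\{s,\frac{\kappa t}{128s}\}$ on some realizable instance.*

These are the only two obstructions.

**Theorem 2** (Proof in Appendix A.4). *Let $f$ be a generator, $C\ge2$ and $C\kappa\le1$. The equation*

$$
\rho^2=C\kappa\cdot\frac{\max_{C\le t\le C/\rho}\ f(t)/t^2}{\min_{\rho^2/\kappa\le t\le\rho/\kappa}\ f(t)/t^2} \tag{4}
$$

*has a solution $\rho\in[\sqrt{C\kappa},1]$. Every such solution satisfies*

$$
\frac{\rho}{128K}\le\mathcal M_f\le\Big(430+\frac{4\max_{[0,2]}f}{h(2)}\Big)\rho.
$$

*The upper bound is attained by the direct loss of Section 4.*

Solving (4) gives conditions that can be read off from $f$.

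**Corollary 1** (Proof in Appendix A.5). *Fix $C\ge2$ and $d$, and let $n\to\infty$. Then $\mathcal M_f\to0$ if and only if $f(t)/t\to\infty$. Moreover, $\mathcal M_f=O(\sqrt\kappa)$ if and only if $f(t)=\Theta(t^2)$ as $t\to\infty$. For all $C\ge2$ with $C\kappa\le1$, the following rates hold up to constants depending only on $f$.*

| Generator | $\mathcal M_f$ |
|---|---|
| $f_{\rm KL}$ | $\log C/\log(1/\kappa)$ |
| $f_\alpha$ with $1<\alpha<2$ | $(C\kappa)^{(\alpha-1)/\alpha}$ |
| any generator with $f(t)=\Theta(t^2)$ | $(C\kappa)^{1/2}$ |
| $f_\alpha$ with $\alpha>2$ | $(C\kappa)^{(\alpha-1)/(3\alpha-4)}$ |

The exponent increases to $1/2$ at $\alpha=2$ and then decreases towards $1/3$. An optimal direct method therefore needs a regularizer of quadratic growth and a loss that uses more than margins. We now construct such a loss.

## 4 MassPO

We return to a general reward range $R>0$. For a parameter $\gamma>0$, define

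$$
\Delta_\pi=\mathrm{clip}_R\,\Gamma_\pi,\qquad \psi_\pi=\frac{w_\pi}{1+\gamma w_\pi},\qquad\lambda=\frac{\sigma'(R)R\gamma}{8}.
$$

On a sample $(x,y_+,y_-)$, write $\psi_\pm=\psi_\pi(x,y_\pm)$ and evaluate $\Delta_\pi$ at $(x,y_+,y_-)$. MassPO outputs a minimizer over $\Pi$ of

$$
\mathcal L(\pi)=\sum_{\mathcal D}\Big[-\log\sigma(\Delta_\pi)-\lambda\Big(R(\psi_++\psi_-)+\tfrac12(\psi_+-\psi_-)\Delta_\pi\Big)\Big]. \tag{5}
$$

Like DPO, this loss uses only the two weights of each sample. It needs no reward model and no generations from $\pi$.

The added term has two parts. The sum $\psi_++\psi_-$ measures the mass that $\pi$ keeps on covered responses, which margins cannot reveal. The other part is the policy's own estimate of its advantage over $\pi_{\rm ref}$. Inflating that estimate requires distorting the margins, which the logistic term penalizes.

The guarantee involves the *uncovered mass* and the *preference misfit* of a policy:

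$$
U_\gamma(\pi)=\mathbb E[w_\pi-\psi_\pi]\le\mathbb E\min\{\gamma w_\pi^2,w_\pi\}\le\gamma C^\pi,\qquad
\mathcal E(\pi)=\mathbb E\,\frac{(\sigma(\Delta^\star)-\sigma(\Delta_\pi))^2}{\sigma'(\Delta_\pi)}.
$$

**Theorem 3** (Proof in Appendix A.6). *Let $\Pi$ be any finite class, let $\delta\in(0,1)$, and put $\iota=\log(2|\Pi|/\delta)$. With probability at least $1-\delta$, every minimizer $\hat\pi$ of (5) satisfies*

$$
J(\pi)-J(\hat\pi)\le4R\,U_\gamma(\pi)+\frac1\lambda\Big(2\mathcal E(\pi)+\frac{4\iota}n\Big)\qquad\text{for all }\pi\in\Pi.
$$

The theorem does not assume realizability. Policies other than the comparator affect the bound only through $|\Pi|$. Under realizability, (2) gives $\mathcal E(\pi_\beta)=0$, and we obtain the following.

**Corollary 2** (Proof in Appendix A.7). *On every realizable instance, each statement below holds with probability at least $1-\delta$.*

1. *Let $f=f_2$ and $\gamma=\beta/(8R)$. For every policy $\pi$, inside or outside $\Pi$,*
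$$
J(\pi)-J(\hat\pi)\le\tfrac32\beta C^\pi+\frac{1024\,e^R\iota}{\beta n}.
$$
*For $\beta=\sqrt{2048e^R\iota/(3Cn)}$ and $C^\pi\le C$, this is at most $79\,e^{R/2}\sqrt{C\iota/n}$.*
2. *Let $f$ be any generator and suppose $C^{\pi_\beta}\le C$. With $\gamma=R^{-1}\sqrt{8\iota/(\sigma'(R)Cn)}$,*
$$
J(\pi_\beta)-J(\hat\pi)\le46\,e^{R/2}\sqrt{C\iota/n}.
$$

Part 1 removes $V_{\max}$ from (1) without adding a hyperparameter. Part 2 applies under the realizability assumption of DPO, and its rate involves $\beta$ only through $C^{\pi_\beta}$. It is consistent with Corollary 1 because $\pi_\beta$ may itself be poorly covered.

No learner can improve the rate in part 1 uniformly over the parameters.

**Proposition 1** (Proof in Appendix A.8). *Let $R\ge1$ and $C\ge e^R$. For every generator, every $\beta$, and every learner, proper or not, some realizable instance has $\mathrm{Reg}_C\ge\frac1{16}\min\{1,e^{R/2}\sqrt{C\kappa}\}$.*

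## 5 Related Work

Single-policy guarantees for preference learning were first obtained through pessimism over reward models (Zhu et al., 2023; Zhan et al., 2024). The closest work to ours is Huang et al. (2025). Besides (1), they give an example in which DPO converges at a logarithmic rate. They also avoid $V_{\max}$ with a two-stage method that fits a reward model and then optimizes a smoothed $\chi^2$ objective. Our contribution is to avoid it with one loss on the sampled weights, to find its exact cost for contrastive methods, and to determine the rate for general generators.

Zhou et al. (2025) extend $\chi$PO to private and corrupted labels while keeping (3). Viano et al. (2026) study additional rating feedback, and Barla et al. (2026) study an unknown data distribution. Zhao et al. (2025) give sharp rates for $f$-regularized bandits when performance is measured by the regularized objective. We measure the reward itself.

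That DPO can place mass outside its data is well known (Song et al., 2024; Fisch et al., 2025). Pipano et al. (2026) show that the $f$-DPO loss also arises from an objective that regularizes only sampled responses. The first part of Theorem 1 rests on the same phenomenon, and the second part quantifies it sharply.

Several ingredients of MassPO have precedents. Liu et al. (2024) and Cen et al. (2025) combine a likelihood and a value term in one objective. The weights $\psi_\pi$ are the implicit-exploration weights that Gabbianelli et al. (2024) use with observed rewards. Our likelihood analysis follows the exponential-moment method of Zhang (2006), and our lower bounds use Assouad's method (Tsybakov, 2009).

## 6 Conclusion

Bounded implicit rewards are necessary for contrastive losses, but direct alignment can do without them. One additional term gives the optimal single-policy rate under realizability alone. The $\chi^2$ regularizer is essential in a precise sense: a generator permits that rate exactly when it grows quadratically.

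**Limitations.** We assume finite classes, Bradley–Terry labels, and responses drawn from $\pi_{\rm ref}$. The guarantees concern global minimizers of a nonconvex loss, and we report no experiments. As for $\chi$PO, optimal tuning uses $R$ and the target coverage $C$. Theorems 1 and 2 fix $R=1$. Definition 1 excludes functions with $f(0)=\infty$ and functions for which $f(t)/t$ decreases somewhere on $[2,\infty)$, although the proof of Theorem 3 uses no property of $f$.

## A Proofs

### A.1 Proof of Theorem 1

**Lower bounds.** Take $d$ equally likely prompts and two responses, $0$ and $1$. Their reference probabilities are $1-\mu$ and $\mu$, where $\mu=\kappa/4\le1/4$. Their rewards are $1$ and $0$. The comparator always plays $0$ and has coverage $1/(1-\mu)\le2$.

Fix $t\in[1,1/(2\mu)]$. The *displaced* distribution has weight $t$ on response $1$ and weight $u=(1-\mu t)/(1-\mu)\in[1/2,1]$ on response $0$. Draw $\theta$ uniformly from $\{0,1\}^d$ and index $\Pi$ by $v\in\{0,1\}^d$. At prompt $x$, the policy $\pi_v$ equals $\pi_\beta$ if $v_x=\theta_x$ and is displaced otherwise. Each resulting instance is realizable.

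The law of the data does not depend on $\theta$. Response $1$ appears at prompt $x$ with probability at most $2n\mu/d=1/2$. If it does not appear, all observed margins at $x$ are zero, so the learner's input is independent of $\theta_x$. The learner therefore selects the displaced distribution at $x$ with probability at least $1/4$. Regret is nonnegative at every prompt, so some $\theta$ gives

$$
\mathrm{Reg}_2\ge\mu t/4. \tag{6}
$$

Taking $d=1$ and $t=1/(2\mu)$ proves part 1.

For part 2, put $V=V_{\max}$ and $\beta_0=\sqrt{V\kappa/C}\le V/2$. If $\beta\le\beta_0$, take $t=\min\{V/(2\beta),1/(2\mu)\}\ge1$. Since $f_2'(t)=t-1+\log t$, the displaced margin has absolute value at most

$$
\beta\big(2(t-1)+\tfrac12+\log2\big)\le2\beta t\le V.
$$

The margins of $\pi_\beta$ are at most $1$ by (2). Thus (3) holds, and (6) gives regret at least $\min\{\sqrt{VC\kappa}/32,\,1/8\}$.

If $\beta>\beta_0$, apply Lemma 1 with $t=C$. Its instance satisfies (3) by (2). Since $h(C)\ge C/8$, the regret is at least $\min\{1,\sqrt{VC\kappa}\}/64$.

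**Upper bound.** We may assume $VC\kappa\le1$, since regret never exceeds $1$. Run $\chi$PO with $\beta=\beta_0\le1$. Put $\xi_\pi=\mathrm{clip}_2\Gamma_\pi-\Delta^\star$, so that $|\xi_\pi|\le3$.

Apply Markov's inequality to the square root of the likelihood ratio of $\pi$ against $\pi_\beta$. By Lemma 3(a), the loss of $\pi$ is at most that of $\pi_\beta$ with probability at most

$$
\big(\mathbb E\exp(-\sigma'(2)\xi_\pi^2/8)\big)^n\le\exp\big(-n\sigma'(2)\,\mathbb E\xi_\pi^2/16\big).
$$

Here we used $e^{-z}\le1-z/2$ on $[0,1]$. A union bound and integration of the tail give

$$
\mathbb E_{\mathcal D}\,\mathbb E\xi_{\hat\pi}^2=O(\kappa). \tag{7}
$$

Fix the dataset and a comparator with weight $w$ and coverage at most $C$. Write $\hat w=w_{\hat\pi}$, $g=\beta f'(\hat w)$ and $\xi=\xi_{\hat\pi}$. At every prompt some response has $0<\hat w$ and some response has $\hat w\le1$, so (3) gives $0<\hat w\le1+V/\beta$.

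Fix $x$ and $y'$, and let $\mathbb E_y$ average over $y\sim\pi_{\rm ref}(\cdot\mid x)$. Let $I$ indicate the event $|g(y)-g(y')|>2$. On this event $|\xi|\ge1$. The regret at $x$ is

$$
G(x)=\mathbb E_y[(w-\hat w)\Delta^\star]\le1.
$$

There are three cases.

*Case $g(y')<-4$.* Every $y$ with $\hat w(y)\ge1/2$ has $g(y)>-2$, and hence $I=1$. These responses carry at least half the mass of $\hat\pi$. Thus $G(x)\le2\,\mathbb E_y[\hat wI]$.

*Case $g(y')>4$.* Every $y$ with $\hat w(y)\le2$ has $g(y)<2$, and hence $I=1$. These responses have reference probability at least $1/2$. Thus $G(x)\le2\,\mathbb E_y[I]$.

*Case $|g(y')|\le4$.* Since $\mathbb E_y[w-\hat w]=0$, we have

$$
G(x)=\mathbb E_y\big[(w-\hat w)(\Delta^\star+g(y'))\big].
$$

If $I=1$, the integrand is at most $5(w+\hat w)$. If $I=0$, it equals $(w-\hat w)(g(y)-\xi)$. Convexity of $f=f_2$ gives $(w-\hat w)g(y)\le\beta f(w)-\beta f(\hat w)$. The bound $f(t)\ge(t-1)^2/2$ gives

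$$
|w-\hat w||\xi|\le(|w-1|+|\hat w-1|)|\xi|\le\beta f(w)+\beta f(\hat w)+\xi^2/\beta.
$$

In all three cases, therefore,

$$
G(x)\le\mathbb E_y\big[2\beta f(w)+\xi^2/\beta+5(1+w+\hat w)I\big].
$$

We have $wI\le\beta w^2/2+\xi^2/(2\beta)$ and $(1+\hat w)I\le3V\xi^2/\beta$. Also $f(t)\le\frac32(t-1)^2$. Averaging over $x$ and $y'$ bounds the regret by $6\beta C+19V\,\mathbb E\xi^2/\beta$. By (7), its expectation is $O(\sqrt{VC\kappa})$. ∎

### A.2 Proof of Lemma 1

Use two prompts. All rewards at the first are zero. The second has probability $C/(4t)$ and two responses. The good response has reference probability $1/(2t)$ and reward $s=\min\{1,\beta h(t)\}$. The other has reward zero.

The comparator follows $\pi_{\rm ref}$ at the first prompt and plays the good response at the second. Its coverage is at most $1+C/2\le C$.

Suppose a policy gives the good response probability $p\ge1/2$. Its penalty at that prompt is at least

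$$
\frac{\beta f(2tp)}{2t}=\beta p\,h(2tp)\ge\beta p\,h(t)\ge ps,
$$

so its regularized value there is nonpositive. The reference policy has regularized value $s/(2t)>0$. Hence $\pi_\beta$ has $p<1/2$. With $\Pi=\{\pi_\beta\}$, the regret is at least $\frac{C}{4t}\cdot\frac s2$. ∎

### A.3 Proof of Lemma 2

Let $\mu=\min\{1/(2t),\,\kappa/(256s^2)\}\le1/4$. Take $d$ equally likely prompts and responses $0,+,-$ with reference probabilities $1-2\mu,\mu,\mu$. For $\theta\in\{+,-\}^d$, set

$$
r(x,0)=7s,\qquad r(x,\theta_x)=8s,\qquad r(x,-\theta_x)=0.
$$

The comparator always plays $0$ and has coverage at most $2$.

Fix a regularized maximizer at one prompt. Let $p$ and $p'$ be its masses on the responses of reward $8s$ and $0$. Swapping these masses leaves the penalty unchanged, so $p'\le p$. Its regularized value is at most $7s+sp$.

Compare it with the policy that has weight $t$ on the best response, weight $0$ on the worst, and weight $u=(1-\mu t)/(1-2\mu)\in[0,1]$ on response $0$. This policy has divergence at most

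$$
\mu f(t)+\mu L+(1-2\mu)L(1-u)\le\mu t\,(h(t)+L)\le\mu tKh(t).
$$

Its regularized value is thus at least $7s+\mu t(s-\beta Kh(t))\ge7s+\mu ts/2$. It follows that $p\ge\mu t/2$.

For $v\in\{+,-\}^d$, let $\pi_v$ put masses $p$ and $p'$ on $v_x$ and $-v_x$, and the rest on $0$. The class $\Pi=\{\pi_v\}$ does not depend on $\theta$ and is realizable for every $\theta$.

Flipping $\theta_x$ affects only comparisons at $x$ that contain $+$ or $-$. These have probability at most $4\mu/d$, and their logits change by at most $16s$. By Lemma 3(b), the KL divergence between the two laws of the dataset is at most

$$
n\cdot\frac{4\mu}d\cdot32s^2\le\frac12.
$$

For uniform $\theta$, Lemma 4 shows that the selected index has $\hat v_x\ne\theta_x$ with probability at least $1/4$. The regret at $x$ is then $7sp-sp'\ge6sp$. Otherwise it is at least $-sp$. The average regret is therefore at least $\frac34sp\ge\frac38\mu ts$, which is the claimed bound. ∎

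### A.4 Proof of Theorem 2

Write $q(t)=f(t)/t^2$. Let $\overline q$ and $\underline q$ be the maximum and minimum in (4). Both are positive and continuous in $\rho$. At $\rho=\sqrt{C\kappa}$ both intervals contain $C$, so the right side of (4) is at least the left. At $\rho=1$ the right side is $h(C)/h(1/\kappa)\le1$. Hence a solution exists. Fix one.

**Lower bound.** Let $t_1$ and $t_2$ attain $\overline q$ and $\underline q$. Both are at least $C$. Put $s=\kappa t_2/(8\rho)\in[\rho/8,1/8]$, and fix any $\beta$.

If $2K\beta h(t_2)\le s$, Lemma 2 gives regret at least $3\rho/256$. Otherwise $\beta\underline q>\kappa/(16K\rho)$, and (4) gives $\beta\overline q>\rho/(16KC)$. Lemma 1 with $t=t_1$ then gives regret at least

$$
\min\Big\{\frac C{8t_1},\frac{C\beta\overline q}8\Big\}\ge\frac\rho{128K}.
$$

**Upper bound.** Run MassPO with $\gamma=\kappa/\rho$ and $\beta=4\gamma/\underline q$. Apply Theorem 3, whose proof is independent of this one, to $\pi_\beta$. Integrating its tail bound gives

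$$
J(\pi_\beta)-\mathbb E_{\mathcal D}J(\hat\pi)\le4U_\gamma(\pi_\beta)+\frac{4(\log(2|\Pi|)+1)}{\lambda n}\le4U_\gamma(\pi_\beta)+407\rho. \tag{8}
$$

The last step uses $4(\log(2|\Pi|)+1)\le10d$ and $80/\sigma'(1)<407$.

We claim that $4\min\{\gamma t^2,t\}\le\beta f(t)+4\rho t$ for all $t\ge0$. For $t\le\rho/\gamma$ this follows from $\gamma t^2\le\rho t$. On $[\rho/\gamma,1/\gamma]$, the definition of $\underline q$ gives $\beta f(t)\ge4\gamma t^2$. For $t\ge1/\gamma$, monotonicity gives $\beta h(t)\ge\beta h(1/\gamma)\ge4$. Taking expectations,

$$
4U_\gamma(\pi_\beta)\le\beta D_f(\pi_\beta)+4\rho. \tag{9}
$$

Now let $\pi$ have weight $w$ and coverage at most $C$. Put $T=C/\rho\ge2$, and define a policy $\pi'$ by

$$
w'=w\,\mathbf 1\{w\le T/2\}+\tau(x),\qquad\tau(x)=\mathbb E\big[w\,\mathbf 1\{w>T/2\}\mid x\big].
$$

Then $w'\le T$ and $\mathbb E(w')^2\le C+3\le3C$. Also $J(\pi)-J(\pi')\le\mathbb E\tau\le2C/T=2\rho$.

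Let $F=\max_{[0,2]}f/h(2)$. On $[C,T]$ we have $f(t)\le\overline qt^2$. On $[2,C]$ we have $f(t)\le th(C)\le\overline qCt$. On $[0,2]$ we have $f(t)\le Fh(C)\le F\overline qC$. Equation (4) gives $\beta\overline q=4\rho/C$, so

$$
\beta D_f(\pi')\le\beta\overline q\,(3C+C+FC)=(16+4F)\rho.
$$

By optimality of $\pi_\beta$,

$$
J(\pi_\beta)-\beta D_f(\pi_\beta)\ge J(\pi')-\beta D_f(\pi')\ge J(\pi)-(18+4F)\rho.
$$

Combining this with (8) and (9) completes the proof. ∎

### A.5 Proof of Corollary 1

By Theorem 2, it suffices to estimate $\rho$.

Using $\overline q\ge q(C)$ and $\underline q\le q(\rho/\kappa)$ in (4) gives $\rho\ge h(C)/h(\rho/\kappa)$. If $h$ is bounded, $\rho$ stays away from zero. Suppose instead that $h\to\infty$ and that $\rho\ge\rho_0>0$ along a sequence with $\kappa\to0$. Then $\overline q$ is bounded, and eventually $\underline q\ge\kappa h(\rho_0^2/\kappa)$. Equation (4) forces $\rho\to0$, a contradiction.

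If $f(t)=\Theta(t^2)$, the ratio in (4) is bounded, so $\rho=\Theta(\sqrt{C\kappa})$. Conversely, suppose that $\rho\le B\sqrt{C\kappa}$ for all small $\kappa$. Any fixed $t_1\ge C$ eventually lies in the first interval of (4), and any fixed $t_2\ge B^2C$ eventually lies in the second. Thus $q(t_1)\le B^2q(t_2)$ for all such pairs. Hence $q$ is bounded above and away from zero at infinity.

For $f_\alpha$ we have $q(t)\asymp t^{\alpha-2}$ on $[2,\infty)$. Equation (4) becomes

$$
\rho^2\asymp C\kappa\,(C\kappa/\rho)^{\alpha-2}\quad(\alpha<2),\qquad\rho^2\asymp C\kappa\,(C\kappa/\rho^3)^{\alpha-2}\quad(\alpha>2),
$$

which gives the stated exponents. For $f_{\rm KL}$ we have $q(t)\asymp(\log t)/t$, so $\rho\asymp\log C/\log(\rho/\kappa)$. Finally, $\kappa^{-1/2}\le\rho/\kappa\le\kappa^{-1}$. ∎

### A.6 Proof of Theorem 3

Fix $\pi\in\Pi$. Write $c=\sigma'(R)$, $U=U_\gamma(\pi)$, $\mathcal E=\mathcal E(\pi)$ and $\xi=\Delta_\pi-\Delta^\star$. Let $\psi$ and $\psi'$ be the values of $\psi_\pi$ at $y$ and $y'$. Define

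$$
Z=\log\frac{\sigma(\Delta_\pi(x,y_+,y_-))}{\sigma(\Delta^\star(x,y_+,y_-))},\qquad
B=\tfrac12\psi\,(2R+\Delta_\pi)+\tfrac12\psi'\,(2R-\Delta_\pi),
$$

where $\Delta_\pi$ in $B$ is evaluated at $(x,y,y')$. Since $\Delta_\pi$ is antisymmetric, $B$ is symmetric in $(y,y')$ and does not depend on which response wins. Minimizing (5) is the same as maximizing $S(\pi)=\frac1n\sum_{\mathcal D}(Z+\lambda B)$.

Put

$$
A(\pi)=\mathbb E[w_\pi(2R+\Delta^\star)]=2R+J(\pi)-J(\pi_{\rm ref}).
$$

Since $R\le2R+\Delta^\star\le3R$ and $\psi\le w_\pi$,

$$
A(\pi)-3RU\le\mathbb E[\psi(2R+\Delta^\star)]\le A(\pi)-RU. \tag{10}
$$

Moreover, $\psi\le1/\gamma$ and $\gamma\psi^2\le w_\pi-\psi$. Together with Lemma 3(d), these give

$$
\lambda\psi\le\frac{cR}8,\qquad\frac{\lambda^2}c\,\mathbb E\psi^2\le\frac{\lambda RU}8,\qquad R^2\le\frac1c. \tag{11}
$$

**Upper tail.** Average over the label using Lemma 3(a), and then use

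$$
-\frac{c\xi^2}8+\frac\lambda4(\psi-\psi')\xi\le\frac{\lambda^2(\psi-\psi')^2}{8c}\le\frac{\lambda^2(\psi^2+\psi'^2)}{8c}.
$$

This yields $\mathbb Ee^{(Z+\lambda B)/2}\le\mathbb Ee^{(X+X')/2}\le\mathbb Ee^X$, where

$$
X=\frac\lambda2\psi(2R+\Delta^\star)+\frac{\lambda^2\psi^2}{4c}
$$

and $X'$ is obtained by exchanging $y$ and $y'$. By (11), $0\le X\le\frac85\lambda R\psi\le\frac15$, and so $X^2\le\frac{64}{25}\lambda^2\psi^2/c$. Using $e^X\le1+X+X^2$, (10) and (11),

$$
\mathbb Ee^{(Z+\lambda B)/2}\le1+\frac\lambda2(A(\pi)-RU)+\frac38\lambda RU\le e^{\lambda A(\pi)/2}. \tag{12}
$$

**Lower tail.** Lemma 3(b,c) gives $\mathbb Ee^{-Z}=1+\mathcal E$ and $\frac c2\mathbb E\xi^2\le\mathcal E$. By convexity and symmetry,

$$
\mathbb Ee^{-\lambda B}\le\mathbb E\exp\big(-\lambda\psi(2R+\Delta_\pi)\big).
$$

Apply $e^{-z}\le1-z+z^2/2$ for $z\ge0$, together with $|\lambda\psi\xi|\le c\xi^2/2+\lambda^2\psi^2/(2c)$ and $(2R+\Delta_\pi)^2\le9/c$. With (10) and (11), this gives

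$$
\mathbb Ee^{-\lambda B}\le1-\lambda(A(\pi)-3RU)+\mathcal E+\frac{5\lambda^2}c\mathbb E\psi^2\le\exp\big(-\lambda A(\pi)+4\lambda RU+\mathcal E\big).
$$

By Cauchy–Schwarz,

$$
\mathbb Ee^{-(Z+\lambda B)/2}\le\exp\big(\tfrac12(-\lambda A(\pi)+4\lambda RU+2\mathcal E)\big). \tag{13}
$$

**Combining the tails.** Apply Markov's inequality to the $n$-fold products of (12) and (13), and take a union bound over $2|\Pi|$ events. With probability at least $1-\delta$, every $\pi\in\Pi$ satisfies

$$
\lambda A(\pi)-4\lambda RU_\gamma(\pi)-2\mathcal E(\pi)-\frac{2\iota}n\le S(\pi)\le\lambda A(\pi)+\frac{2\iota}n.
$$

The theorem follows from $S(\hat\pi)\ge S(\pi)$ and $A(\pi)-A(\hat\pi)=J(\pi)-J(\hat\pi)$. ∎

### A.7 Proof of Corollary 2

Apply Theorem 3 to $\pi_\beta$, for which $\mathcal E(\pi_\beta)=0$. In part 1, $\lambda=\sigma'(R)\beta/64$ and

$$
4RU_\gamma(\pi_\beta)\le\tfrac\beta2C^{\pi_\beta}\le\tfrac\beta2+\beta D_f(\pi_\beta).
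$$

For any policy $\pi$, optimality of $\pi_\beta$ and $f_2(t)\le\frac32(t-1)^2$ give

$$
J(\pi_\beta)-\beta D_f(\pi_\beta)\ge J(\pi)-\tfrac32\beta(C^\pi-1).
$$

Combining these bounds with $1/\sigma'(R)\le4e^R$ proves part 1.

In part 2, the bound of Theorem 3 is at most $4R\gamma C+32\iota/(\sigma'(R)R\gamma n)$. At the stated $\gamma$, this equals $2\sqrt{128C\iota/(\sigma'(R)n)}\le46e^{R/2}\sqrt{C\iota/n}$. ∎

### A.8 Proof of Proposition 1

Use the prompts and responses of Appendix A.3, now with $\mu=1/C\le e^{-R}$. Put $s=\frac14\min\{1,e^{R/2}\sqrt{C\kappa}\}$ and

$$
r(x,0)=0,\qquad r(x,\theta_x)=R,\qquad r(x,-\theta_x)=R-s.
$$

Let $\Pi$ contain one regularized maximizer for each $\theta$. The comparator plays $\theta_x$ and has coverage $C$.

Flip $\theta_x$. Given prompt $x$, comparisons between $0$ and a rare response have probability at most $4\mu$. Their logits have absolute value at least $R-1$, so each contributes KL divergence at most $e^{1-R}s^2/2$ by Lemma 3(b). Comparisons between $+$ and $-$ have probability $2\mu^2$, and each contributes at most $s^2/2$. The total divergence is at most

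$$
(2e+1)\,\mu e^{-R}s^2/\kappa\le\tfrac12.
$$

By Lemma 4, for uniform $\theta$, a response drawn from $\hat\pi(\cdot\mid x)$ differs from $\theta_x$ with probability at least $1/4$. Each such response loses at least $s$. The average regret is at least $s/4$. ∎

## B Technical Lemmas and Their Proofs

Both lemmas are standard. Let $\mathrm{kl}(u,v)$ be the KL divergence between Bernoulli laws with means $\sigma(u)$ and $\sigma(v)$.

**Lemma 3.** *For $u,v\in[-B,B]$:*

*(a)* $\sqrt{\sigma(u)\sigma(v)}+\sqrt{\sigma(-u)\sigma(-v)}\le\exp(-\sigma'(B)(u-v)^2/8)$.

*(b)* $\mathrm{kl}(u,v)=\frac12\sigma'(z)(u-v)^2$ *for some $z$ between $u$ and $v$, and* $\sigma'(B)\le\sigma'(z)\le\min\{\frac14,e^{-|z|}\}$.

*(c)* $\dfrac{\sigma(u)^2}{\sigma(v)}+\dfrac{\sigma(-u)^2}{\sigma(-v)}-1=\dfrac{(\sigma(u)-\sigma(v))^2}{\sigma'(v)}\ge\mathrm{kl}(u,v)$.

*(d)* $B^2\le1/\sigma'(B)\le4e^B$.

*Proof.* Let $\Lambda(u)=\log(1+e^u)$, so that $\Lambda''(u)=\sigma'(u)=1/(2+2\cosh u)$. This formula gives (d) and the bounds on $\sigma'$ in (b). The logarithm of the left side of (a) is $\Lambda(\frac{u+v}2)-\frac12\Lambda(u)-\frac12\Lambda(v)$, so strong convexity gives (a). Since $\mathrm{kl}(u,v)=\Lambda(v)-\Lambda(u)-\Lambda'(u)(v-u)$, Taylor's theorem gives (b). The identity in (c) follows by expansion, and the inequality follows from $\log z\le z-1$. ∎

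**Lemma 4.** *Let $\theta$ be uniform on $\{+,-\}^d$. Suppose that flipping any one coordinate changes the law of the data by at most $1/2$ in KL divergence. Then every randomized guess of $\theta_x$ is wrong with probability at least $1/4$.*

*Proof.* Condition on the other coordinates. By Pinsker's inequality, the two remaining laws are within total variation $1/2$. Under equal priors, every test has error probability at least $(1-1/2)/2$. ∎
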